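\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\def\qed{\hfill$\blacksquare$}

\begin{document}

\title{Pure Timing Equilibria for Rollover and Shared Data Plans with Any Number of Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rollover and shared data plans lower the bills of a wireless service provider's (WSP's) own users and attract other users over time, so competing WSPs must decide when to launch them. Wang and Duan modelled this decision as a game in which launch dates are fixed in advance, and described equilibria for two WSPs under a bound on the bill reduction. This paper treats any number $M$ of WSPs, with arbitrary market shares and any bill reduction, when tariffs and churn rates are common and moving users divide equally among the WSPs that have launched. If there are new users and they join more slowly than existing users switch, we characterize all pure Nash equilibria. In this setting an explicit schedule, which runs from the smallest WSP to the largest, is an equilibrium exactly when the new user population reaches a single threshold. A delayed joint first launch is never an equilibrium for rollover plans, but it can be one for shared plans. We also prove that a pure equilibrium exists whenever the ratio of the old bill to the new bill is at most $1+M^q\lambda/S$. Here $\lambda$ is the churn rate, $S$ is the discount rate, and $q$ is the number of users on one plan. The constant $M^q$ is best possible for every $M$ and $q$. For two WSPs, our results correct the earlier classification.
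\end{abstract}

\section{Introduction}

A mobile user who exceeds a monthly data cap pays an overage charge. Two kinds of data plan reduce this charge. A rollover plan carries unused data into the next month, and a shared plan pools the caps of a family. A wireless service provider (WSP) that launches such a plan gives up revenue from its own users at once. In return it gradually gains users, both from its rivals and from outside the market.

Launch patterns differ across countries. Wang and Duan \cite{WD} report that rollover plans appeared one after another in the USA, appeared simultaneously in China, and had not appeared in Singapore. Their US example already involves three WSPs of different sizes. This leads to the question of the present paper: which launch schedules are equilibria when any number of unequal WSPs compete, and when does such a schedule exist at all?

Rollover plans have been studied for a monopoly \cite{WGH1} and for a duopoly that chooses mechanisms and prices but not dates \cite{WGH2}. The timing of 4G upgrades is analyzed in \cite{DHW}. The closest work is \cite{WD}, whose model we use. Its Theorems 3.1 (rollover) and 4.1 (shared) describe equilibria for two WSPs, assuming that the ratio $\rho$ of the old bill to the new bill is below $1+2\lambda/S$ and $1+4\lambda/S$, respectively. For more WSPs, \cite{WD} gives numerical examples and a sufficient condition for immediate rollover with equal shares. In economics, Reinganum \cite{Rei} showed that identical firms that commit to adoption dates adopt one at a time. Our schedule for the later WSPs follows her reasoning, and we verify it by ranking firms, as Berry \cite{Ber} does for static entry. Games without commitment behave differently \cite{FT,AS}. In the adoption models \cite{Rei,FT,AS}, costs fall on an exogenous clock. Here the first launch starts the movement of users, so the first WSP can reset the clock by waiting. Controlling this deviation is the main work of the paper.

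Our contributions are as follows. The characterization and the comparison of plans assume that there are new users and that, as in \cite{WD}, their arrival rate $\lambda_0$ is below the churn rate $\lambda$.
\begin{itemize}
\item \emph{All pure equilibria for any number of WSPs:} Apart from the outcome with no launch, every pure equilibrium is given in closed form by its first date and its launch order. At most $M^2$ comparisons decide whether such a schedule is an equilibrium. The schedule in order of size is an equilibrium exactly when the new user population reaches one threshold (Theorem~\ref{thm:main}). No bound on $\rho$ is needed.
\item \emph{A sharp existence bound:} A pure equilibrium exists if $\rho\le 1+M^q\lambda/S$, where $q=1$ for rollover plans and $q$ is the family size for shared plans. No larger constant works. One also exists for every $\rho$ if $\lambda_0\ge S$ (Theorem~\ref{thm:exist}). For $M=2$, the bounds assumed in \cite{WD} thus turn out to have the optimal constants for existence.
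\item \emph{A corrected duopoly classification:} Theorem 3.1 of \cite{WD} predicts an immediate launch in some markets whose only pure equilibrium has no launch. Corollary~\ref{cor:two} gives the exact conditions.
\item \emph{A difference between the two plans:} With rollover plans, two WSPs never share a positive first launch date in a pure equilibrium. With shared plans there is an open set of markets in which every common date is an equilibrium (Theorem~\ref{thm:delay}).
\end{itemize}

Section~\ref{sec:model} sets up the game. Section~\ref{sec:eq} finds its pure equilibria, and Section~\ref{sec:delay} compares the two plans. Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{System Model and Problem Formulation}\label{sec:model}

There are $M\ge2$ WSPs with market shares $0<\eta_1\le\dots\le\eta_M$ that sum to one. We write $[k]=\{1,\dots,k\}$ and $x^+=\max(x,0)$. An \emph{account} is a user or a family that benefits from the new plan. Existing accounts have total mass $1$, and potential new accounts have mass $\eta_0\ge0$. An account pays $\rho>1$ per unit time on the old plan and $1$ on the new plan.

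Once the new plan is available, accounts on the old plan switch to it at rate $\lambda>0$, and new accounts join at rate $\lambda_0>0$. An account on the new plan stays with its WSP. Revenue is discounted at rate $S>0$, and we measure time in units of $1/S$. Table~\ref{tab} collects the notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$a=\lambda/S$, $b=\lambda_0/S$, $\gamma=a-b$ & scaled churn rate, scaled arrival rate, and their difference\\ \hline
$c=\rho-1$, $\delta=c-a$ & bill reduction, and bill reduction net of churn\\ \hline
$q$ & number of users in an account\\ \hline
$w_i=\eta_i^q$ & mass of accounts served entirely by WSP $i$\\ \hline
$z_0=b\eta_0$, $z(u)=z_0e^{\gamma u}$ & inflow of new accounts, initially and relative to $e^{-au}$\\ \hline
$m(A)=a(1-\sum_{j\in A}w_j)$, $m_i=m(\{i\})$ & inflow of switching accounts, relative to $e^{-au}$\\ \hline
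$\ell_i=a\rho\eta_i/(a+1)$ & loss to churn of a WSP that never launches\\ \hline
\end{tabular}
\end{table}

\subsection{Problem Formulation for Rollover Data Plan}

Here an account is one heavy user, so $q=1$ and $w_i=\eta_i$. In the notation of \cite{WD}, $\rho=\mathbb EC_h/\mathbb EC_h^r$. WSP $i$ launches at date $T_i$. Let $t_0=\min_iT_i$. If $t_0<\infty$, let $d_i=T_i-t_0$ be the delay of WSP $i$ and let $A(u)=\{j:d_j\le u\}$. WSP $i$ passes through three phases.
\begin{itemize}
\item \emph{Before $t_0$.} No account moves, and WSP $i$ earns $\rho\eta_i$ per unit time.
\item \emph{From $t_0$ to $T_i$.} At date $t_0+u$ it earns $\rho\eta_ie^{-au}$ per unit time.
\item \emph{From $T_i$ on.} Its remaining $w_ie^{-ad_i}$ accounts move to the new plan at once. At date $t_0+u$, accounts join the new plan at total rate $m(A(u))e^{-au}+z_0e^{-bu}$, and they divide equally among the WSPs in $A(u)$.
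\end{itemize}

Let $G_i$ be the discounted revenue of WSP $i$ minus the amount $\rho\eta_i$ that it earns if nobody launches. We value each effect at date $t_0$. Churn costs a WSP that never launches $\ell_i$. Moving its own accounts to the new plan changes its revenue by
\[
w_ie^{-(a+1)d_i}\Big(1-\frac{\rho}{a+1}\Big)=-\int_{d_i}^\infty\delta w_ie^{-(a+1)u}\,du,
\]
and an account won at date $t_0+u$ is worth $e^{-u}$. Therefore
\begin{equation}\label{eq:G}
G_i(T)=e^{-t_0}\Big(-\ell_i+\int_{d_i}^\infty\phi_i(A(u),u)\,du\Big),
\end{equation}
where, for $i\in A$,
\begin{equation}\label{eq:phi}
\phi_i(A,u)=e^{-(a+1)u}\,\frac{z(u)-\theta_i(A)}{|A|},\qquad \theta_i(A)=|A|\,\delta w_i-m(A).
\end{equation}
The timing game is the following.
\begin{itemize}
\item \emph{Players:} the $M$ WSPs.
\item \emph{Strategies:} dates $T_i\in[0,\infty]$, chosen simultaneously.
\item \emph{Payoffs:} $G_i$ in (\ref{eq:G}), with $G_i=0$ if $t_0=\infty$.
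\end{itemize}
For $M=2$ these are the payoffs (13)--(14) of \cite{WD}, up to a positive affine change. For $M>2$ the payoffs are not written out in \cite{WD}. The equal division rule agrees with the derivative used in its Corollary 3.1.

\subsection{Problem Formulation for Shared Data Plan}

Here an account is a family of $q\ge2$ users, each of whom subscribes to WSP $i$ independently with probability $\eta_i$. WSP $i$ still collects $\rho\eta_i$ under the old plan. However, only the families that it serves entirely, of initial mass $w_i=\eta_i^q$, move at once when it launches. All other families move at rate $\lambda$ and divide equally among the WSPs that have launched. The derivation of (\ref{eq:G}) is unchanged. For $M=q=2$ it gives the payoffs (22)--(23) of \cite{WD}, with $\rho=\mathcal D/\mathcal E$. We can therefore analyze both plans together.

\section{Timing Equilibrium for Any Number of WSPs}\label{sec:eq}

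We first find a WSP's best response and then derive the equilibria. Equilibrium means pure Nash equilibrium unless we say otherwise. Most results use the assumption
\begin{equation}\tag{A}\label{A}
\eta_0>0\quad\text{and}\quad\lambda_0<\lambda .
\end{equation}
Under (\ref{A}), $z(u)$ increases strictly to infinity, and the first $u\ge0$ with $z(u)\ge\theta$ is
\[
\tau(\theta)=\gamma^{-1}\log\max(1,\theta/z_0).
\]

If no rival ever launches, then $G_i=e^{-T_i}\Gamma_i$, where
\begin{equation}\label{eq:Gamma}
\Gamma_i=\frac{z_0}{b+1}-g_i,\qquad g_i=\ell_i+\frac{\delta w_i-m_i}{a+1}=\frac{a\rho\eta_i+cw_i-a}{a+1}.
\end{equation}
Note that $\Gamma_1\ge\dots\ge\Gamma_M$. Otherwise let $s=\min_{j\ne i}T_j<\infty$. For $v\ge0$ put
\[
B(v)=\{i\}\cup\{j\ne i:T_j\le s+v\},\qquad k(v)=|B(v)|\ge2,
\]
\[
P=\int_0^\infty e^{-(a+1)v}\Big(m_i-\frac{m(B(v))}{k(v)}\Big)dv,\qquad
Q=\int_0^\infty e^{-(b+1)v}\Big(1-\frac1{k(v)}\Big)dv .
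\]
The two factors in parentheses are positive and nondecreasing in $v$, so
\begin{equation}\label{eq:PQ}
0<m_i-\frac{m(B(0))}{k(0)}\le(a+1)P\le m_i,\qquad 1-\frac1{k(0)}\le(b+1)Q\le1 .
\end{equation}

\begin{lem}\label{lem:pay}
For $x\in[0,s]$, launching at $s-x$ gives WSP $i$ the payoff $e^{-s}L(x)$. For $d\in[0,\infty]$, launching at $s+d$ gives it $e^{-s}(L(0)+H(d))$. Here
\begin{equation}\label{eq:LH}
L(x)=\Gamma_ie^x-Pe^{-ax}-z_0Qe^{-bx},\qquad H(d)=-\int_0^d\phi_i(B(v),v)\,dv .
\end{equation}
The derivative $L'(x)$ has the sign of the strictly decreasing function
\begin{equation}\label{eq:Lam}
\Lambda(x)=\Gamma_i+aPe^{-(a+1)x}+bz_0Qe^{-(b+1)x}.
\end{equation}
\end{lem}

\textbf{Proof:} We have $\Gamma_i=-\ell_i+\int_0^\infty\phi_i(\{i\},u)\,du$. For a launch at $s-x$, (\ref{eq:G}) gives
\begin{align*}
e^{s-x}G_i&=\Gamma_i-\int_0^\infty\big(\phi_i(\{i\},x+v)-\phi_i(B(v),x+v)\big)dv\\
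&=\Gamma_i-Pe^{-(a+1)x}-z_0Qe^{-(b+1)x}.
\end{align*}
For a launch at $s+d$ we have $t_0=s$, and only the lower limit of the integral in (\ref{eq:G}) depends on $d$. Finally, $L'(x)=e^x\Lambda(x)$. \qed

\begin{pro}\label{pro:br}
Assume (\ref{A}) and $s<\infty$. Then never launching is not a best response of WSP $i$, and one of the following dates, at most $M$ in number, is a best response:
\begin{itemize}
\item $s-\hat x$, where $\hat x=\max\big(\{0\}\cup\{x\in[0,s]:\Lambda(x)\ge0\}\big)$;
\item $s+v_I$, for each maximal interval $I$ on which $B(v)$ equals a constant set $B$, where $v_I$ is the point of the closure of $I$ nearest to $\tau(\theta_i(B))$.
\end{itemize}
\end{pro}

\textbf{Proof:} Since $\Lambda$ decreases, $\hat x$ maximizes $L$ on $[0,s]$. There are at most $M-1$ intervals $I$. On each of them, $H'(v)$ has the sign of the decreasing function $\theta_i(B)-z(v)$, so $v_I$ maximizes $H$ on the closure of $I$. On the last interval $H'$ is eventually negative, so $d=\infty$ is not optimal. \qed

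For a permutation $\pi$ of $[M]$, define thresholds and delays by
\begin{equation}\label{eq:sched}
\sigma_k^\pi=\theta_{\pi(k)}\big(\{\pi(1),\dots,\pi(k)\}\big),\qquad d^\pi_{\pi(1)}=0,\qquad d^\pi_{\pi(k)}=\tau(\sigma^\pi_k)\quad(k\ge2).
\end{equation}
The identity permutation gives the \emph{size-ordered schedule} $T^*$:
\begin{equation}\label{eq:Tstar}
\sigma_k=k\delta w_k-a(1-w_1-\dots-w_k),\qquad T_1^*=0,\qquad T_k^*=\frac1{a-b}\log\max\Big(1,\frac{\sigma_k}{b\eta_0}\Big)\quad(k\ge2).
\end{equation}
We also put $\eta_0^\circ=(b+1)g_1/b$, so that $\Gamma_1$ has the sign of $\eta_0-\eta_0^\circ$.

\begin{thm}\label{thm:main}
Assume (\ref{A}). For all $M\ge2$, $q\ge1$, $\rho>1$ and all market shares, the pure equilibria are as follows.
\begin{itemize}
\item[(a)] \emph{No launch.} The profile $(\infty,\dots,\infty)$ is an equilibrium if and only if $\eta_0\le\eta_0^\circ$.
\item[(b)] \emph{All other equilibria.} Every other equilibrium has the form $T_i=t_0+d_i^\pi$ for some $t_0\in[0,\infty)$ and some permutation $\pi$. In it, no two WSPs share a date later than $t_0$. A profile of this form is an equilibrium if and only if no WSP gains by moving to one of its dates in Proposition~\ref{pro:br}.
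\item[(c)] \emph{Launch in order of size.} There is a threshold $\eta_0^*\in[0,\sigma_2^+/b]$, independent of $\eta_0$, such that $T^*$ is an equilibrium if and only if $\eta_0\ge\eta_0^*$. There are three regimes.
\begin{enumerate}
\item \emph{Large $\eta_0$} ($b\eta_0\ge\sigma_M$): $T^*=(0,\dots,0)$ is an equilibrium. Outside this regime, $(0,\dots,0)$ is not an equilibrium.
\item \emph{Medium $\eta_0$} ($\sigma_k\le b\eta_0<\sigma_{k+1}$ with $2\le k<M$): $T^*$ is an equilibrium. The $k$ smallest WSPs launch at date $0$, and the others follow one at a time.
\item \emph{Small $\eta_0$} ($b\eta_0<\sigma_2$): in $T^*$ only WSP $1$ launches at date $0$, and the others follow one at a time. Here $\eta_0^*=0$ if $g_1\le0$, and otherwise $\eta_0^*>0$ is given by (\ref{eq:etastar}).
\end{enumerate}
\end{itemize}
\end{thm}

Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. Parts (a) and (c) provide an equilibrium unless $\eta_0^\circ<\eta_0<\eta_0^*$. The next theorem gives conditions under which this gap is empty.

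\begin{thm}\label{thm:exist}
Let $M\ge2$ and $q\ge1$.
\begin{itemize}
\item[(a)] Assume (\ref{A}), and suppose that
\begin{equation}\label{eq:cond}
\rho\le1+\frac{\lambda}{S\eta_1^q}\qquad\text{or}\qquad\lambda_0\ge S .
\end{equation}
Then $T^*$ is an equilibrium if $\eta_0\ge\eta_0^\circ$, and no launch is an equilibrium if $\eta_0\le\eta_0^\circ$.
\item[(b)] If (\ref{A}) fails, there is an equilibrium in $\{0,\infty\}^M$.
\item[(c)] Every market with $\rho\le1+M^q\lambda/S$ has a pure equilibrium. For every $K>M^q$, some market with equal shares and $\rho=1+K\lambda/S$ has none.
\end{itemize}
\end{thm}

Appendix~\ref{app:exist} proves Theorem~\ref{thm:exist}. The two theorems have the following interpretation.
\begin{itemize}
\item Each launch lowers the inflow that the remaining WSPs can win. For this reason even equal WSPs choose different dates after the first launch.
\item A pure equilibrium can fail to exist because a WSP would launch if no rival ever did, yet prefers not to go first when a rival is going to follow. Condition (\ref{eq:cond}) rules out this conflict for the smallest WSP.
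\end{itemize}

\begin{rem}
A rollover duopoly with no pure equilibrium is given by $\eta_1=\eta_2=1/2$, $a=1/4$, $b=1/20$, $\rho=3$ and $\eta_0=19$. Here $\Gamma_1=1/210>0$, and the quantity (\ref{eq:Dinf}) in Appendix~\ref{app:exist} equals
\[
\tfrac1{210}\big(\tfrac{35}{19}\big)^5+\tfrac3{10}-\tfrac{14}{15}\big(\tfrac{19}{35}\big)^{5/4}\approx-0.034<0 .
\]
Like the markets that prove sharpness, it has slow churn and many new users. A mixed equilibrium always exists. Indeed, the payoffs are continuous on $[0,\infty]^M$ by dominated convergence, and every game with compact metric strategy sets and continuous payoffs has a mixed equilibrium \cite{Gli}.
\end{rem}

\begin{rem}
Table 2 of \cite{WD} treats shares $(0.1,0.3,0.6)$ with $\eta_0=0.3$ and $\mathbb EC_h^r=3$ numerically, without listing the rates. Take $a=0.8$ and $b=0.5$. Then our regimes change at $\mathbb EC_h=5.65$ and $8.55$, and no launch becomes an equilibrium at $18$. The table has breakpoints at $5.6$, $8.5$ and $18$. By Theorem~\ref{thm:exist}, $T^*$ is an equilibrium for all $\mathbb EC_h\in(3,18]$. The table also lists a pattern $0=T_1<T_2=T_3$, which by Theorem~\ref{thm:main}(b) is not an exact equilibrium of (\ref{eq:G}).
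\end{rem}

\subsection{Uniqueness of the Equilibrium Order}

With equal shares, every relabelling of an equilibrium is an equilibrium. Hence there are at least $M!$ equilibria when $\eta_0^*\le\eta_0<\sigma_2/b$. Sufficiently unequal shares remove this multiplicity.

\begin{pro}\label{pro:uniq}
Assume (\ref{A}).
\begin{itemize}
\item[(a)] If $\delta>0$ and $w_{k+1}\ge\big(1+\frac{c}{k\delta}\big)w_k$ for all $k<M$, then every equilibrium with a launch has the form $T_i=t_0+T_i^*$.
\item[(b)] If $\eta_0>\eta_0^\circ$ and $b\eta_0\ge\theta_{M-1}([M])$, then $T^*$ is the unique equilibrium, even among mixed strategies.
\end{itemize}
\end{pro}

Appendix~\ref{app:uniq} proves Proposition~\ref{pro:uniq}.

\subsection{Two WSPs' Equilibrium Timing}

For $M=2$ the functions in Lemma~\ref{lem:pay} do not depend on the rival's date. We write them as $L_i$, $H_i$ and $\Lambda_i$. Their constants are
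\[
P_i=\frac{m_i-m([2])/2}{a+1},\qquad Q=\frac1{2(b+1)} .
\]
Let $\kappa_i=\theta_i([2])/z_0$ and $\tau_i=\tau(\theta_i([2]))$. These are the ratio and the follower's delay found in \cite{WD}. The function $H_i$ has its unique maximum at $\tau_i$.

\begin{cor}\label{cor:two}
Assume (\ref{A}) and $M=2$.
\begin{itemize}
\item[(a)] The profile $(0,0)$ is an equilibrium if and only if $\kappa_2\le1$.
\item[(b)] A profile with $T_i=0<T_j$ is an equilibrium if and only if
\[
T_j=\tau_j,\qquad\Lambda_i(\tau_j)\ge0,\qquad L_i(\tau_j)-L_i(0)\ge H_i(\tau_i).
\]
If $i=1$ and $cw_1\le a$, the last condition follows from the other two.
\item[(c)] There is no pure equilibrium if and only if $\eta_0^\circ<\eta_0<\eta_0^*$.
\end{itemize}
\end{cor}

Appendix~\ref{app:two} proves Corollary~\ref{cor:two}. For rollover plans, $\Lambda_i(\tau_j)=0$ is equation (32) of \cite{WD}. Part (b) shows that, under the bound on $\rho$ assumed there, this first-order condition gives the exact boundary for the smaller WSP to lead.

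\begin{rem}
The medium regime of \cite[Theorem 3.1]{WD} needs correction. It is the range $\bar\eta_0<\eta_0<2\delta/b$, where $\bar\eta_0<\delta/b$ \cite[Appendix A]{WD}, and the theorem asserts that some WSP launches at date $0$ throughout this range. Take $q=1$, $a=5$, $b=4$, $\rho=10$, $\eta_0=1$ and shares $(0.4,0.6)$. Then $\rho<1+2a$ and $\eta_0=\delta/b$, so this market is covered. We have $\kappa_1=0.8$, $\kappa_2=1.2$, $\Gamma_1=-2.3$ and
\[
\Lambda_1(\tau_2)=-2.3+2.5\,(1.2)^{-6}+1.6\,(1.2)^{-5}<0 .
\]
By Theorem~\ref{thm:main}(b), the only candidates with a launch are $(t_0,t_0)$ and $(t_0,t_0+\tau_2)$. In the first, WSP $2$ gains by waiting. In the second, WSP $1$ does. The only pure equilibrium is therefore $(\infty,\infty)$. Also, with equal shares and $\bar\eta_0<\eta_0<\delta/b$, the profile $(0,0)$ stated in \cite{WD} is not an equilibrium, since $\kappa_2>1$.
\end{rem}

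\subsection{WSPs' Profits at Equilibrium Timing}

When $\eta_0^*\le\eta_0\le\eta_0^\circ$, both $T^*$ and no launch are equilibria. All WSPs rank them in the same way.

\begin{pro}
Assume (\ref{A}) and $\eta_0\le\eta_0^\circ$. Then no profile gives any WSP more than it earns when nobody launches. Every other pure equilibrium gives every WSP strictly less.
\end{pro}

\textbf{Proof:} We have $\phi_i(A,u)\le\phi_i(\{i\},u)$, strictly if $|A|\ge2$. Let $\theta=\theta_i(\{i\})=cw_i-a$. The integral $\int_d^\infty\phi_i(\{i\},u)\,du$ is largest at $d=\tau(\theta)$. If $\tau(\theta)=0$, its maximum is $\ell_i+\Gamma_i\le\ell_i$. Otherwise $0<\theta<\rho\eta_i$, and the maximum is
\[
\theta e^{-(a+1)\tau(\theta)}\Big(\frac1{b+1}-\frac1{a+1}\Big)<\frac{a\theta}{a+1}<\ell_i .
\]
So $G_i\le0$ by (\ref{eq:G}). In any other equilibrium all WSPs launch at finite dates, by Theorem~\ref{thm:main}(b). Then $|A(u)|\ge2$ for large $u$, and $G_i<0$. \qed

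\section{Delayed Launch of Rollover and Shared Data Plans}\label{sec:delay}

Theorem~\ref{thm:main}(b) allows the first launch to occur at a date $t_0>0$. Such equilibria do not appear in \cite{WD}, and the two plans differ on this point.

\begin{thm}\label{thm:delay}
Assume (\ref{A}) and let $M\ge2$.
\begin{itemize}
\item[(a)] \emph{Rollover plan} ($q=1$). In a pure equilibrium with $0<t_0<\infty$, exactly one WSP launches at $t_0$. With the other parameters fixed, such an equilibrium exists for at most $M!$ values of $\eta_0$.
\item[(b)] \emph{Shared plan} ($q\ge2$). There is a nonempty open set of markets in which $(t,\dots,t)$ is an equilibrium for every $t\in[0,\infty)$. It contains every market with equal shares, $\rho=1+M^{q-1}a$, $a>M-2$ and
\[
b\eta_0<\frac{a(a+2-M)}{M(a+1)} .
\]
\end{itemize}
\end{thm}

Appendix~\ref{app:delay} proves Theorem~\ref{thm:delay}. The difference comes from families split between WSPs. A first launch sets these families moving to the cheaper plan, which discourages going first. Once a rival has launched, they move whatever the WSP does, so they give it no reason to wait.

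\section{Conclusion}\label{sec:con}

We characterized the pure equilibria of the data plan timing game for any number of WSPs, when there are new users and they join more slowly than existing users switch. No launch is an equilibrium up to one threshold on the new user population, and launch in order of size is an equilibrium from another threshold on. Some pure equilibrium exists whenever $\rho\le1+M^q\lambda/S$, and the constant $M^q$ cannot be increased.

Three questions remain. We have not computed the mixed equilibria of markets without a pure one. We do not claim that the alternative condition $\lambda_0\ge S$ is best possible. Finally, the analysis assumes common tariffs and churn rates and dates fixed in advance, and it would be useful to relax each of these assumptions.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the following consequences of (\ref{eq:phi}) throughout the appendices. If $\delta\le0$, then every $\theta_i(A)\le0$. If $\delta>0$, then:
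\begin{itemize}
\item $\theta_i(A)$ increases strictly when $A$ grows;
\item for fixed $A$, $\theta_i(A)$ is nondecreasing in $i\in A$, and $\theta_i(A\cup\{i\})$ is nondecreasing in $i\notin A$;
\item $\sigma_1<\dots<\sigma_M$.
\end{itemize}

\emph{Part (a).} Against rivals that never launch, WSP $i$ earns $e^{-T_i}\Gamma_i$. So no launch is an equilibrium if and only if $\max_i\Gamma_i=\Gamma_1\le0$.

\emph{Part (b).} Let $T$ be an equilibrium with $t_0<\infty$, and suppose $d_i>0$. Then the first rival of $i$ launches at $t_0$, so $d_i$ maximizes $H$. By Proposition~\ref{pro:br}, $d_i$ is finite. Let $A^-=\{i\}\cup\{j:d_j<d_i\}$, a subset of $A(d_i)$. The left and right derivatives of $H$ at $d_i$ give
\[
\theta_i(A^-)\ge z(d_i)\ge\theta_i(A(d_i)).
\]
As $z(d_i)>0$, the first inequality forces $\delta>0$. Strict monotonicity then gives $A^-=A(d_i)$. Hence no other WSP has delay $d_i$, and
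\begin{equation}\label{eq:late}
z(d_i)=\theta_i(A(d_i)).
\end{equation}
If $|A(0)|\ge2$, then each $i\in A(0)$ also has a rival at $t_0$. The right derivative of $H$ at $0$ gives
\begin{equation}\label{eq:cohort}
\theta_i(A(0))\le z_0 .
\end{equation}

Let $\pi$ list the WSPs by date, with ties broken by increasing index. We call $\pi$ the \emph{launch order}. Let $k\ge2$. If $k\le|A(0)|$, then (\ref{eq:cohort}) and monotonicity give $\sigma_k^\pi\le z_0$. This also holds trivially if $\delta\le0$. So $d_{\pi(k)}=0=\tau(\sigma_k^\pi)$. If $k>|A(0)|$, then (\ref{eq:late}) gives $d_{\pi(k)}=\tau(\sigma_k^\pi)$. Thus $T_i=t_0+d_i^\pi$ for all $i$. The last assertion of (b) follows from Proposition~\ref{pro:br}.

\emph{Part (c), step 1: WSPs with a rival at date $0$.} We show that every such WSP $i$ plays a best response in $T^*$. If $\delta\le0$, then $T^*=(0,\dots,0)$ and $H$ decreases, so this is clear. Let $\delta>0$. The WSPs with $T_j^*\le v$ form a set $[n]$.
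\begin{itemize}
\item If $v<T_i^*$, then $i>n$ and $B(v)=[n]\cup\{i\}$. So $z(v)<\sigma_{n+1}\le\theta_i(B(v))$.
\item If $v\ge T_i^*$, then $B(v)=[n]$ with $n\ge\max(i,2)$. So $z(v)\ge\sigma_n\ge\theta_i(B(v))$.
\end{itemize}
Thus $H$ increases up to $T_i^*$ and does not increase afterwards, as required.

If $z_0\ge\sigma_2$, every WSP has a rival at date $0$, so $T^*$ is an equilibrium. If $(0,\dots,0)$ is an equilibrium, then (\ref{eq:cohort}) gives $\sigma_M\le z_0$. This proves the statements on the large and medium regimes. If $\sigma_2\le0$, we take $\eta_0^*=0$ and are done.

\emph{Step 2: the conditions for WSP $1$.} Let $0<z_0<\sigma_2$, so that $\delta>0$. Only WSP $1$ remains to be checked. Put
\[
s=T_2^*>0,\qquad\xi=e^{-\gamma s},\qquad\text{so that}\quad z_0=\xi\sigma_2 .
\]
For WSP $1$ we have $B(v)=[k]$, where $k=k(v)$ is the largest index with $\sigma_k\le\sigma_2e^{\gamma v}$. Hence $k(\cdot)$, $P$ and $Q$ do not depend on $\eta_0$, and we may use $s$ as the parameter in place of $\eta_0$. By Lemma~\ref{lem:pay}, $T^*$ is an equilibrium if and only if
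\begin{equation}\label{eq:C1}
\Lambda(s)=-g_1+\frac{\sigma_2}{b+1}e^{-\gamma s}+(aP+b\sigma_2Q)e^{-(a+1)s}\ge0
\end{equation}
and
\begin{equation}\label{eq:C2}
D_d(s):=L(s)-L(0)-H(d)\ge0\qquad\text{for all }d\in[0,\infty].
\end{equation}
Here $L$ and $H$ are formed with $z_0=\sigma_2e^{-\gamma s}$. Since $z(v)=\xi\sigma_2e^{\gamma v}\ge\xi\sigma_k\ge\xi\big(k\delta w_2-m([k])\big)$, we have
\begin{equation}\label{eq:Hbound}
H(d)\le\int_0^de^{-(a+1)v}\Big(\delta w_1-\xi\delta w_2-(1-\xi)\frac{m([k])}{k}\Big)dv .
\end{equation}
This bound also holds at $s=0$, where $\xi=1$.

\begin{lem}\label{lem:lead}
Assume (\ref{A}), $z_0<\sigma_2$ and $\Gamma_1\ge0$. If $cw_1\le a$ or $b\ge1$, then $T^*$ is an equilibrium.
\end{lem}

\textbf{Proof:} Condition (\ref{eq:C1}) holds because $\Lambda>\Gamma_1$. By (\ref{eq:LH}) and $e^{-as}\le\xi$,
\[
L(s)-L(0)\ge(1-\xi)P\ge(1-\xi)\int_0^de^{-(a+1)v}\Big(m_1-\frac{m([k])}k\Big)dv .
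\]
When we subtract (\ref{eq:Hbound}), the terms that depend on $k$ cancel:
\[
D_d(s)\ge\big(\xi(\delta w_2-m_1)-(\delta w_1-m_1)\big)\int_0^de^{-(a+1)v}dv .
\]
So it suffices to prove
\begin{equation}\label{eq:key}
\xi(\delta w_2-m_1)\ge\delta w_1-m_1 .
\end{equation}
The right side equals $cw_1-a$. If $cw_1\le a$, then (\ref{eq:key}) follows from $w_2\ge w_1$ and $0<\xi<1$.

Now let $cw_1>a$ and $b\ge1$, so that $a>1$. From (\ref{eq:Gamma}) and $\rho\eta_1\ge cw_1$ we get
\[
g_1\ge cw_1-\frac a{a+1}\ge cw_1-\frac a2>0 .
\]
Since $\Gamma_1\ge0$, it follows that $z_0\ge(b+1)g_1\ge2cw_1-a$. For $w\ge w_1$ let
\[
f(w)=\frac{\delta w-m_1}{(2\delta+a)w-m_1}.
\]
This function is positive. It is increasing, because its derivative has the sign of $(\delta+a)m_1$. Its denominator equals $2cw_1-a$ at $w_1$ and $\sigma_2$ at $w_2$. Therefore
\[
\xi(\delta w_2-m_1)=z_0f(w_2)\ge(2cw_1-a)f(w_1)=\delta w_1-m_1,
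\]
which is (\ref{eq:key}). \qed

\emph{Step 3: the threshold.} If $g_1\le0$, then $\Gamma_1>0$ and $cw_1<a$. By Lemma~\ref{lem:lead} and step 1, we may take $\eta_0^*=0$.

Let $g_1>0$. The expression in (\ref{eq:C1}) decreases strictly in $s$ and tends to $-g_1<0$. We claim that, for each $d$, the set $\{s\ge0:D_d(s)\ge0\}$ is a closed interval containing $0$. Write $H(d)=\alpha_d-z_0\beta_d$, where
\[
\alpha_d=\int_0^de^{-(a+1)v}\Big(\delta w_1-\frac{m([k])}k\Big)dv,\qquad\beta_d=\int_0^d\frac{e^{-(b+1)v}}k\,dv .
\]
Neither number depends on $s$. Substituting $z_0=\sigma_2e^{-\gamma s}$ and using $Q+\beta_\infty=1/(b+1)$ gives
\begin{equation}\label{eq:exp}
D_d(s)=-g_1e^s+\frac{\sigma_2}{b+1}e^{(1-\gamma)s}+(g_1+P-\alpha_d)-\sigma_2(\beta_\infty-\beta_d)e^{-\gamma s}-(P+\sigma_2Q)e^{-as}.
\end{equation}
The constant term is positive. Indeed, $g_1+P=\ell_1+\alpha_\infty$ and $m([k])/k\le m_1$, so
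\[
g_1+P-\alpha_d\ge\ell_1+e^{-(a+1)d}\,\frac{\delta w_1-m_1}{a+1}=\big(1-e^{-(a+1)d}\big)\ell_1+e^{-(a+1)d}g_1>0 .
\]
The two positive terms in (\ref{eq:exp}) have exponents $1-\gamma$ and $0$. Both lie strictly between $-\gamma$ and $1$, and $-a<-\gamma$. Ordered by exponent, the coefficients thus change sign exactly twice.

Descartes' rule for exponential sums \cite{Jam} states that a nonzero sum $\sum_jc_je^{p_js}$ with $p_1>p_2>\cdots$ has at most as many real zeros, counted with multiplicity, as the sequence $(c_j)$ has sign changes. So (\ref{eq:exp}), viewed as a function on $\mathbb R$, has at most two zeros. It tends to $-\infty$ at both ends. Each component of the set $\{D_d\ge0\}$ therefore accounts for at least two zeros: either its two endpoints or one multiple zero. So there is at most one component. By (\ref{eq:Hbound}) with $\xi=1$, we have $D_d(0)\ge0$. This proves the claim.

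It follows that the set of $s>0$ satisfying (\ref{eq:C1}) and (\ref{eq:C2}) is $(0,s^*]$ for some $s^*\in[0,\infty)$, where $s^*=0$ means that the set is empty. Together with step 1, this shows that $T^*$ is an equilibrium if and only if $\eta_0$ is at least
\begin{equation}\label{eq:etastar}
\eta_0^*=\frac{\sigma_2}{b}\,e^{-\gamma s^*}.
\end{equation}
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

\emph{Part (a).} Condition (\ref{eq:cond}) says that $cw_1\le a$ or $b\ge1$. The result follows from Theorem~\ref{thm:main} and, in the small regime, from Lemma~\ref{lem:lead}.

\emph{Part (b).} If (\ref{A}) fails, then $z$ is nonincreasing. Suppose that the rivals of WSP $i$ use only the dates $0$ and $\infty$, and that at least one uses $0$. Then $B(v)=B$ is constant. By Lemma~\ref{lem:pay}, which does not use (\ref{A}), $H'(v)$ has the sign of the nondecreasing function $\theta_i(B)-z(v)$. So $H$ is largest at $0$ or at $\infty$, and
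\[
H(\infty)=\frac{\theta_i(B)-\bar z}{(a+1)|B|},\qquad\text{where}\quad\bar z=\frac{a+1}{b+1}z_0 .
\]
If $\delta\le0$, it follows that $(0,\dots,0)$ is an equilibrium.

If $\delta>0$, let $n$ be the largest $k\ge2$ with $\sigma_k\le\bar z$, and let $n=1$ if there is none. Let the WSPs in $[n]$ launch at $0$ and the others never. For $i>n$ we have $\theta_i([n]\cup\{i\})\ge\sigma_{n+1}>\bar z$, so never launching is optimal. If $n\ge2$ and $i\le n$, then $\theta_i([n])\le\sigma_n\le\bar z$, so date $0$ is optimal. If $n=1$, date $0$ is optimal for WSP $1$ when $\Gamma_1\ge0$. When $\Gamma_1<0$, no launch is an equilibrium.

\emph{Part (c).} Since $\eta_1\le1/M$, the first sentence follows from (a) and (b).

For the second, consider a market with equal shares that satisfies (\ref{A}) and $z_0<\sigma_2$. Use the notation of step 2 in Appendix~\ref{app:main}. By (\ref{eq:G}), $L(0)+H(\infty)=-\ell_1$, so
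\begin{equation}\label{eq:Dinf}
D_\infty(s)=\Gamma_1e^s+\ell_1-(P+\sigma_2Q)e^{-as}.
\end{equation}
Suppose that $\Gamma_1>0$ and $D_\infty(s)<0$. Then no launch is not an equilibrium. By Theorem~\ref{thm:main}(b), any other equilibrium is a relabelling of $T^*$ shifted by some $t_0\ge0$. Its first WSP gains $-e^{-t_0-s}D_\infty(s)>0$ by never launching. So the market has no pure equilibrium.

It remains to construct such a market. Put $y=K/M^q>1$ and $\eta=1/M$. For small $a>0$ take
\[
c=Ka,\qquad b=a^2,\qquad z_0=(b+1)g_1 .
\]
Then $\Gamma_1=0$, $cw_1=ay$ and $\sigma_2=a(2y-1)$. As $a\to0$,
\[
\frac{\ell_1}a\to\eta,\qquad\xi=\frac{z_0}{\sigma_2}\to\frac{y-1+\eta}{2y-1}\in(0,1),
\]
and $e^{-as}=\xi^{1/(1-a)}$ has the same limit as $\xi$. Since $m_1-m([2])/2=a/2$, (\ref{eq:PQ}) gives
\[
\frac{P+\sigma_2Q}{a}\ge\frac1{2(a+1)}+\frac{2y-1}{2(b+1)}\to y .
\]
Therefore
\[
\limsup_{a\to0}\frac{D_\infty(s)}a\le\eta-\frac{y(y-1+\eta)}{2y-1}=-\frac{(y-1)(y-\eta)}{2y-1}<0 .
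\]
Fix $a<1$ so small that $0<z_0<\sigma_2$ and $D_\infty(s)<0$. A small increase in $\eta_0$ preserves these inequalities and makes $\Gamma_1>0$. \qed

\section{Proof of Proposition~\ref{pro:uniq}}\label{app:uniq}

\emph{Part (a).} Let $\pi$ be the launch order of an equilibrium, and put $r_k=1+c/(k\delta)$. We first show that
\begin{equation}\label{eq:ratio}
w_{\pi(k)}<r_kw_{\pi(k+1)}\qquad(k<M).
\end{equation}
If $d_{\pi(k+1)}=0$, this holds by the tie-breaking rule. Let $d_{\pi(k+1)}>0$. Since
\[
\sigma^\pi_{k+1}-\sigma^\pi_k=k\delta\big(r_kw_{\pi(k+1)}-w_{\pi(k)}\big)\quad\text{and}\quad\sigma^\pi_{k+1}=z(d_{\pi(k+1)})>z(d_{\pi(k)}),
\]
it suffices to show that $z(d_{\pi(k)})\ge\sigma_k^\pi$. For $k\ge2$ this follows from (\ref{eq:sched}). For $k=1$, WSP $i=\pi(1)$ launches alone and does not gain from a small delay, so $\Lambda(d_{\pi(2)})\ge0$. By (\ref{eq:PQ}) and $\ell_i\ge a\delta w_i/(a+1)$,
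\[
0\le\Lambda(0)\le z_0+m_i-\ell_i-\frac{\delta w_i}{a+1}\le z_0-\sigma_1^\pi .
\]
This proves (\ref{eq:ratio}).

Suppose that $\pi$ is not the identity. Let $j$ be the largest index with $\pi(j)\ne j$, so that $j=\pi(k)$ for some $k<j$. For $k<l\le j$, (\ref{eq:ratio}) and the hypothesis give
\[
w_{\pi(l)}>\frac{w_j}{r_k\cdots r_{l-1}}\ge\frac{w_j}{r_k\cdots r_{j-1}}\ge w_k .
\]
So the $j-k+1$ distinct indices $\pi(k),\dots,\pi(j)$ all lie in $\{k+1,\dots,j\}$, which is impossible.

\emph{Part (b).} For $i<M$ and every $A\ni i$ we have $\theta_i(A)\le z_0$. So the function $H$ of such a WSP is always strictly decreasing. For WSP $1$ we also have $\Lambda>\Gamma_1>0$. Hence $G_1$ decreases strictly in $T_1$ against every profile of rivals, and WSP $1$ chooses $0$ in every mixed equilibrium. Given this, $0$ is the unique best response of each WSP $i$ with $1<i<M$, whatever the others do. The unique best response of WSP $M$ is then $\tau(\sigma_M)$. The resulting profile is $T^*$, and each of its dates is a best response. \qed

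\section{Proof of Corollary~\ref{cor:two}}\label{app:two}

Part (a) is the large regime of Theorem~\ref{thm:main}. The equivalence in (b) follows from Lemma~\ref{lem:pay}, because $\tau_i$ is the unique maximizer of $H_i$.

Now let $cw_1\le a$, $s=\tau_2>0$ and $\Lambda_1(s)\ge0$. For $r>0$ put
\[
h_r=1-(r+1)e^{-rs}+re^{-(r+1)s}=(r+1)\int_0^se^{-(r+1)v}\big(1-e^{-r(s-v)}\big)dv\ge0 .
\]
The inequality $\Lambda_1(s)\ge0$ bounds $\Gamma_1$ from below. Inserting this bound in (\ref{eq:LH}) gives
\[
L_1(s)-L_1(0)\ge P_1h_a+z_0Qh_b\ge P_1h_a .
\]
If $\tau_1=0$, we are done. Otherwise let $\theta=\theta_1([2])>0$. For $v\le\tau_1\le s$ we have $z(v)=\theta e^{-\gamma(\tau_1-v)}\ge\theta e^{-a(s-v)}$. Hence
\[
H_1(\tau_1)\le\frac{\theta\,h_a}{2(a+1)}=\frac{\delta w_1-m([2])/2}{a+1}\,h_a\le P_1h_a,
\]
because $\delta w_1\le m_1$. This proves (b).

For (c), Theorem~\ref{thm:main} gives an equilibrium outside the stated range. Inside it, we have $\Gamma_1>0$, $\delta>0$ and $\tau_2>0$, and $T^*$ is not an equilibrium. Since $\Lambda_1>0$, part (b) gives
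\[
L_1(\tau_2)-L_1(0)<H_1(\tau_1).
\]
So WSP $1$ deviates from every profile $(t_0,t_0+\tau_2)$. By Theorem~\ref{thm:main}(b), the remaining candidates are $(t_0+\tau_1,t_0)$. We have $\Gamma_2\le\Gamma_1$, $P_2\le P_1$, $\tau_1\le\tau_2$ and $H_1\le H_2$, and $L_1$ is increasing. Therefore
\[
L_2(\tau_1)-L_2(0)\le L_1(\tau_1)-L_1(0)\le L_1(\tau_2)-L_1(0)<H_1(\tau_1)\le H_2(\tau_2).
\]
So WSP $2$ deviates from each remaining candidate. \qed

\section{Proof of Theorem~\ref{thm:delay}}\label{app:delay}

\emph{Part (a).} Let $0<t_0<\infty$, and suppose that $A=A(0)$ has $k\ge2$ members. Let $i$ be its smallest member. For $q=1$ we have $\ell_i+\delta\eta_i/(a+1)=(\delta+a)\eta_i$. The lower bounds in (\ref{eq:PQ}) then give
\[
\Lambda(0)>-(\delta+a)\eta_i+m_i+z_0-\frac{m(A)+z_0}k .
\]
By (\ref{eq:cohort}), $\delta\eta_i\le(m(A)+z_0)/k$. Hence
\[
\Lambda(0)>a(1-2\eta_i)+z_0-\frac2k\big(m(A)+z_0\big)\ge a(1-2\eta_i)-m(A)\ge0 .
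\]
So WSP $i$ gains by launching slightly before $t_0$, a contradiction.

Thus one WSP launches alone at $t_0$. Let $\pi$ be the launch order, and let $x=d_{\pi(2)}>0$, so that $z_0=\sigma_2^\pi e^{-\gamma x}$. The first WSP can move in either direction, so $\Lambda(x)=0$. This equation reads
\[
-g_{\pi(1)}+\frac{\sigma_2^\pi}{b+1}e^{-\gamma x}+(aP+b\sigma_2^\pi Q)e^{-(a+1)x}=0 .
\]
The gaps $d_{\pi(k)}-d_{\pi(2)}=\gamma^{-1}\log(\sigma_k^\pi/\sigma_2^\pi)$ do not depend on $\eta_0$, so neither do $P$ and $Q$. The left side is therefore strictly decreasing in $x$. Each $\pi$ allows at most one $x$, and hence at most one $\eta_0$.

\emph{Part (b).} By Lemma~\ref{lem:pay}, $(t,\dots,t)$ is an equilibrium if every WSP $i$ has $\theta_i([M])<z_0$ and $\Lambda(0)<0$, with $B(v)=[M]$. These conditions do not involve $t$, and they define an open set of markets. In the stated markets, $cw_i=a/M$, so $\theta_i([M])=Mcw_i-a=0<z_0$. Moreover, since $q\ge2$,
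\[
g_i\ge\frac{a(a+2/M-1)}{a+1},\qquad P=\frac{a(1-1/M)}{a+1},\qquad\frac{z_0}{b+1}+bz_0Q\le z_0 .
\]
It follows that
\[
\Lambda(0)\le z_0-\frac{a(a+2-M)}{M(a+1)}<0,
\]
as required. \qed

\end{document}
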